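# Nonasymptotic oracle inequalities and computational lower bounds for relative error prediction in sparse multiplicative regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study how often a fitted sparse multiplicative model misses the regression function at a new covariate by more than a factor $\rho$. With $s$ active covariates and $n$ observations, the usual oracle inequalities bound this miss rate by $\kappa=s/n$, up to logarithms. We assume bounded covariates satisfying a compatibility condition, and independent errors whose logarithm has a known symmetric log-concave density. We prove an oracle inequality for a two-stage lasso penalized least product relative error (LPRE) estimator that uses a power of the response. When the error density is regular, $p=n^2$ and $s=n^\gamma$ with $1/2<\gamma<1$, no efficient statistical query algorithm improves on its rate by a polynomial factor. In this regime, for fixed $\rho$ and the error law under which LPRE is efficient, the rate is $\kappa^{\max(1,\,2-2/\rho)+o(1)}$, whereas the usually tuned lasso for the log response cannot beat $\kappa^{1+o(1)}$ in the worst case. For log-normal errors and growing $\rho$, the exponent is twice the Ingster–Donoho–Jin detection boundary. For log-normal errors and fixed $\rho$, the planted clique conjecture implies that no polynomial-time predictor improves polynomially on $\kappa$, although an exponential-time estimator attains $\kappa^{2+o(1)}$. This gap occurs for asymptotically isotropic $\pm1$ covariates.

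**Keywords:** least product relative error; multiplicative regression model; oracle inequalities; planted clique; statistical queries

**Mathematics Subject Classification:** 62J07, 62C20, 68Q17

## 1. Introduction

Prices, costs and survival times are positive, and a forecast of such a quantity is usually judged by the factor by which it is wrong. A standard model for them is

$$\tilde Y=\exp(X^\top\beta^o)\,\epsilon, \tag{1.1}$$

where $X\in\mathbb R^p$ and $\epsilon>0$. A prediction error can be measured relative to the response or relative to the prediction. The criterion of [6] adds these two relative errors. The least product relative error (LPRE) criterion of [7] multiplies them, and is smooth and convex.

For $s$-sparse $\beta^o$, oracle properties of penalized LPRE estimators were obtained in [8, 14]. Wan and Chen [24] proved nonasymptotic oracle inequalities for the lasso penalized estimator, using the symmetric Bregman (SB) divergence as in [15], under a smallness condition on the product of $s$ and the tuning parameter. They also gave a convergent algorithm, and compared LPRE numerically with least squares on the log scale under three error laws.

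These results bound coefficient errors and average errors. They do not tell us how often a prediction has a large relative error, or whether a relative error criterion makes this less frequent. For a tolerance $\rho=e^h>1$ and a predictor $\exp\hat y(X)$, define the *miss rate*

$$\mathcal M_h(\hat y)=P_X\big(|\hat y(X)-X^\top\beta^o|>h\big), \tag{1.2}$$

where $X$ is a new covariate and the data are held fixed. Criteria of this form go back to [17]. We write $\mathcal M_h(\beta)$ when $\hat y(x)=x^\top\beta$.

Suppose that the covariates are bounded. If $s$ is well below $\sqrt n$, the $\ell_1$ oracle inequality makes the miss rate zero. For larger $s$, Markov's inequality gives the bound $\kappa=s/n$, up to logarithms. This is also the minimax rate for squared error [20], and the lasso attains it on well-conditioned designs [2]. Moreover, although the loss can change the rate of coefficient estimation for nonregular errors [9], for regular errors it is classically chosen to improve a constant [13]. One might therefore expect that $\kappa$ is the whole answer.

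We show that both the criterion and the available computation change the exponent. The earlier polynomial computational gaps for sparse linear prediction that we know of rely on ill-conditioned designs [5, 18, 25] or on corrupted observations [3]. Neither is present here. The bias of the lasso at an individual test point was studied in [23].

Let $\bar F(x)=P(\log\epsilon>x)$. The rate that governs the problem is

$$\alpha^*(h)=\inf_{a\ge0,\ \bar F(a)>0}\ \frac{\kappa\sqrt{\bar F(a+h)}+\kappa^2}{\bar F(a)} . \tag{1.3}$$

Our contributions are the following. All of them assume bounded covariates, a compatibility condition, and independent symmetric log-concave log errors. The lower bounds are for $p=n^2$ and $s=\lfloor n^\gamma\rfloor$ with $1/2<\gamma<1$.

First, for regular error densities, two lasso penalized LPRE fits attain $\alpha^*(h)$ up to logarithms. The second fit uses a power of the response that depends on the error law, $h$ and $\kappa$ (Theorem 3.2). The usually tuned lasso for $\log\tilde Y$ cannot improve polynomially on $\kappa$ (Proposition 3.1).

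Second, for these densities, no efficient statistical query (SQ) algorithm improves polynomially on $\alpha^*(h)$ (Theorem 4.1).

Third, for log-normal errors and $h=o(\sqrt{\log n})$, the planted clique conjecture implies the same lower bound for every polynomial-time predictor (Theorem 4.2). An exponential-time estimator achieves the square of this rate (Proposition 3.2).

The table gives the rates for the three error laws of [24], up to factors $n^{o(1)}$. The exponent $E(r)$ is given in (3.6).

| Error law | Tolerance | Powered LPRE | Matching lower bound |
|---|---|---|---|
| log-normal | fixed $\rho$ | $\kappa$ | SQ and planted clique |
| log-normal | $h^2\sim4r\sigma^2\log(1/\kappa)$ | $\kappa^{E(r)}$ | SQ |
| LPRE density | fixed $\rho$ | $\kappa^{\max(1,\,2-2/\rho)}$ | SQ |
| log-uniform | fixed $\rho$ | $\kappa^2$ | none claimed |

Section 2 gives the conditions and the estimator. Section 3 proves the oracle inequalities and compares the estimator with two alternatives. Section 4 proves the computational lower bounds, and Section 5 concludes.

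## 2. Models and estimation methods

### 2.1. Models, data, and conditions

Let $(\tilde Y_i,X_i)$, $i\le n$, be independent copies from (1.1). Put $Y=\log\tilde Y$ and $\xi=\log\epsilon$, so that $Y=X^\top\beta^o+\xi$. Write $\mathcal T$ for the support of $\beta^o$, $P_n$ for the sample average, $M(u)=Ee^{u\xi}$ and $L=\log(8p)$. We use the following conditions.

**(C1)** We have $p\ge n$, $|\mathcal T|\le s$ and $\|X\|_\infty\le1$. For some $\phi>0$, $sE(X^\top v)^2\ge\phi^2\|v_{\mathcal T}\|_1^2$ whenever $\|v_{\mathcal T^c}\|_1\le3\|v_{\mathcal T}\|_1$.

**(C2)** The error $\xi$ is independent of $X$, has a symmetric log-concave density $f$, and satisfies $M(2)<\infty$.

**(C3)** The density is regular, meaning that $f>0$ and $\int (f(z+\delta)-f(z))^2/f(z)\,dz\le C\delta^2$ for $|\delta|\le\delta_0$, where $\delta_0>0$.

Log-normal errors satisfy (C2) and (C3). So does the *LPRE density* $f(z)\propto\exp(-2\cosh z)$, under which LPRE is maximum likelihood. Log-uniform errors satisfy (C2) only.

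We fix $h_0>0$. The constants $c,C$ depend only on $f$, $\phi$ and $h_0$, and in asymptotic statements also on the fixed exponents. Those statements refer to the following regime.

**(A)** The density $f$ and $\gamma\in(1/2,1)$ are fixed, $n\to\infty$, $p=n^2$, $s=\lfloor n^\gamma\rfloor$, and $h_0\le h\le\log n$.

Let $\mathcal P_n$ be the class of models with error density $f$, an $s$-sparse $\beta^o$, and $X\in\{\pm1\}^p$ with all eigenvalues of $EXX^\top$ in $[1/2,2]$. These models satisfy (C1). The law of $X$ is not known to the statistician. A quantity is called *negligible* if it is $o(n^{-k})$ for every $k$.

### 2.2. Powered LPRE estimation

For $t>0$, applying the LPRE criterion to $\tilde Y^t$ gives, up to constants,

$$\mathcal L_t(\beta)=\frac1{nt}\sum_{i=1}^n\Big[\tilde Y_i^{\,t}e^{-tX_i^\top\beta}+\tilde Y_i^{-t}e^{tX_i^\top\beta}\Big]=\frac2tP_n\cosh\big(t(Y-X^\top\beta)\big).$$

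This is one of the general relative error criteria of [7]. Given a center $\bar\beta$, consider

$$\min_\beta\ \mathcal L_t(\beta)+\lambda_t\|\beta-\bar\beta\|_1,\qquad \lambda_t=12L\sqrt{M(2t)/n}. \tag{2.1}$$

The *pilot* $\tilde\beta$ solves (2.1) with $t=1$ and $\bar\beta=0$. It is the estimator of [24]. The *powered LPRE estimator* $\hat\beta_t$ solves (2.1) on the same data with $\bar\beta=\tilde\beta$. After reparametrization, the second stage is again the convex problem of [24], with responses $(\tilde Y_ie^{-X_i^\top\tilde\beta})^t$.

### 2.3. The Karush-Kuhn-Tucker conditions

Exact minimization is not needed. By a solution of (2.1) we mean any $\hat\beta$ such that

$$\|\nabla\mathcal L_t(\hat\beta)+\lambda_tw\|_\infty\le\lambda_t/4\quad\text{for some } w\in\partial\|\hat\beta-\bar\beta\|_1. \tag{2.2}$$

The powers used below are at most $Cn^2$. Such a point can then be found in polynomial time by solving (2.1) to high accuracy and taking one proximal gradient step.

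## 3. Oracle inequalities

For an estimator $\hat\beta$, put $\Delta=\hat\beta-\beta^o$ and $u=X^\top\Delta$. The SB divergence is

$$D^s=\Delta^\top\big(\nabla\mathcal L_t(\hat\beta)-\nabla\mathcal L_t(\beta^o)\big)=2P_n\,u\big[\sinh(t\xi)-\sinh(t\xi-tu)\big].$$

Every summand is nonnegative. We begin with a recentered form of the basic inequality of [15, 24].

**Lemma 3.1.** *Assume (C1), (C2) and $M(2t)<\infty$. With probability at least $1-C/L$, for every $\bar\beta$ and every solution of (2.1),*

$$0\le D^s\le\lambda_t\big(\|\beta^o-\bar\beta\|_1-\|\hat\beta-\bar\beta\|_1+\tfrac12\|\Delta\|_1\big).$$

*Proof.* By Markov's inequality, $4P_n\sinh^2(t\xi)\le2M(2t)L$ with probability at least $1-1/L$. Given the $X_i$ and $|\xi_i|$, the signs of the $\xi_i$ are independent and fair. Hoeffding's inequality then gives

$$\|\nabla\mathcal L_t(\beta^o)\|_\infty\le2\sqrt{2M(2t)L^2/n}\le\lambda_t/4,$$

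except with probability $2pe^{-2L}$. By (2.2), $D^s\le-\lambda_t\Delta^\top w+\lambda_t\|\Delta\|_1/2$. The subgradient inequality for $w$ finishes the proof. □

The next lemma transfers tail frequencies between the sample and the population. Its proof is Maurey's sampling argument, as used for margin bounds in [22]. Let $\mathcal H_k$ be the family of sets $\{x:x^\top w\ge j\}$ with $w\in\mathbb Z^p$, $\|w\|_1\le k$ and $j\in\{1,\dots,k\}$. Then $|\mathcal H_k|\le k(2p+1)^k\le e^{kL}$.

**Lemma 3.2.** *Assume (C1) and (C2).*

*(a) Let $\|v\|_1\le r$, $0<h'<h\le r$ and $k=\lceil18r^2L/(h-h')^2\rceil$. There is $A\in\mathcal H_k$ such that*

$$x^\top v>h\ \Longrightarrow\ x\in A\ \Longrightarrow\ x^\top v>h'$$

*at every sample point, and at every $x$ outside a set of $P_X$-probability at most $1/n$.*

*(b) Fix a Borel set $G$. With probability at least $1-1/p$, for all $v$ and all $0<h'<h$,*

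$$P(\xi\in G)\,P_X(X^\top v>h)\le2P_n(X^\top v>h',\ \xi\in G)+\frac{C\|v\|_1^2L^2}{n(h-h')^2}, \tag{3.1}$$

$$P_n(X^\top v>h)\le2P_X(X^\top v>h')+\frac{C\|v\|_1^2L^2}{n(h-h')^2}. \tag{3.2}$$

*Proof.* (a) Let $w$ be a sum of $k$ independent random vectors with mean $v/r$, each equal to zero or to a signed coordinate vector. Put $g=(h-h')/3$. For $\|x\|_\infty\le1$, Hoeffding's inequality gives

$$P\big(|rx^\top w/k-x^\top v|\ge g\big)\le2e^{-kg^2/(2r^2)}\le1/(4n).$$

By a union bound and Markov's inequality, some $w$ has error below $g$ at all sample points and outside a set of probability at most $1/n$. Since $r/k\le g$, there is an integer $j$ with $rj/k\in[h'+g,h-g]$. This $w$ and $j$ define $A$.

(b) Let $N$ be binomial. By Chernoff's bounds, each of the inequalities $EN\le2N+24kL$ and $N\le2EN+24kL$ fails with probability at most $e^{-3kL}$. Apply the first to the count of $\{X\in A,\xi\in G\}$ and the second to the count of $\{X\in A\}$. Take a union bound over all $k$ and $A\in\mathcal H_k$, and use (a) with $r=\|v\|_1$. If $h>\|v\|_1$, the left sides vanish. □

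We next bound the error of the pilot. Since $\cosh''\ge1$, no smallness condition on $s\lambda_1$ is needed. Related transfers of design conditions to the sample appear in [21].

**Lemma 3.3.** *Assume (C1), (C2) and $n\ge CsL^3$. With probability at least $1-C/L$, the pilot satisfies*

$$\|\tilde\beta-\beta^o\|_1\le R:=\frac{48\lambda_1s}{\phi^2},\qquad \frac1{16}E_Xu^2\le P_nu^2\le\frac{9\lambda_1^2s}{\phi^2}.$$

*Proof.* Lemma 3.1 gives

$$2P_nu^2\le D^s\le\tfrac32\lambda_1\|\Delta_{\mathcal T}\|_1-\tfrac12\lambda_1\|\Delta_{\mathcal T^c}\|_1 .$$

Thus (C1) applies to $\Delta$, and $\|\Delta\|_1^2\le16sE_Xu^2/\phi^2$. Use (3.1) with $G=\mathbb R$, $h'=h/2$ and $v=\pm\Delta$. Integrating against $2h\,dh$ over $[\|\Delta\|_1/\sqrt n,\|\Delta\|_1]$ yields

$$E_Xu^2\le8P_nu^2+C\|\Delta\|_1^2L^3/n.$$

The last term is at most $E_Xu^2/2$. Hence

$$E_Xu^2\le16P_nu^2\le12\lambda_1\|\Delta_{\mathcal T}\|_1\le12\lambda_1\sqrt{sE_Xu^2}/\phi,$$

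and the claims follow. □

We can now state the main oracle inequality. The SB divergence gives a large weight to an observation whose prediction error and noise add up, and it suffices to count those observations.

**Theorem 3.1.** *Assume (C1), (C2) and $n\ge CsL^3$. Fix $t>0$ with $M(2t)<\infty$, and $a\ge0$ with $\bar F(a)>0$. With probability at least $1-C/L$, for all $0<h'<h$,*

$$\mathcal M_h(\hat\beta_t)\le\frac C{\bar F(a)}\left\{\frac{L^2\kappa\sqrt{M(2t)}\,e^{-t(a+h')}}{h'(1-e^{-th'})}+\frac{L^4\kappa^2}{(h-h')^2}\right\}. \tag{3.3}$$

*Proof.* Lemmas 3.1 and 3.3 and the triangle inequality give

$$0\le D^s\le\tfrac32\lambda_tR-\tfrac12\lambda_t\|\hat\beta_t-\tilde\beta\|_1.$$

Hence $\|\Delta\|_1\le4R$ and $D^s\le\frac32\lambda_tR$. If $u>h'$ and $\xi\le-a$, the corresponding summand of $D^s$ is

$$2u\big[\sinh(t|\xi|+tu)-\sinh(t|\xi|)\big]\ge h'\big(e^{t(a+h')}-e^{ta}\big).$$

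Therefore

$$P_n(u>h',\ \xi\le-a)\le\frac{3\lambda_tR\,e^{-t(a+h')}}{2h'(1-e^{-th'})}.$$

Apply (3.1) with $v=\Delta$ and $G=(-\infty,-a]$. Argue symmetrically for $-\Delta$ and $[a,\infty)$. Finally, $\lambda_tR\le CL^2\kappa\sqrt{M(2t)}$ and $R^2/n\le CL^2\kappa^2$. □

Optimizing the power gives the rate (1.3).

**Theorem 3.2.** *Assume (C1), (C2), $n\ge CsL^3$ and $h\ge h_0\ge2/L$. There is a power $t$, depending only on $f$, $h$, $\kappa$ and $L$, such that with probability at least $1-C/L$,*

$$\mathcal M_h(\hat\beta_t)\le CL^6\,\alpha^*(h-1/L). \tag{3.4}$$

*If (C3) also holds, then*

$$\alpha^*(h_1)\le C\alpha^*(h_2)\quad\text{whenever } h_1,h_2\ge0 \text{ and } |h_1-h_2|\le3/L, \tag{3.5}$$

*so the bound in (3.4) is at most $CL^6\alpha^*(h)$.*

*Proof.* Put $h'=h-1/L$, and choose $a$ that attains $\alpha^*(h')$ within a factor $2$. Define $x\in(0,a+h']$ by $\bar F(x)=\max\{\bar F(a+h'),\kappa^2\}$.

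The function $\psi=-\log\bar F$ is convex because $f$ is log-concave. Its tangent at $x$ shows that $\psi(x)+\psi'(x)(\xi-x)$ is stochastically smaller than a standard exponential variable. Set

$$\theta=\frac1{2+\psi(x)},\qquad 2t=(1-\theta)\psi'(x).$$

Then

$$M(2t)e^{-2tx}\le\theta^{-1}e^{-(1-\theta)\psi(x)}\le CL\,\bar F(x).$$

Also $2t\ge\psi'(0)/2=f(0)$, so $h'(1-e^{-th'})\ge c$. Substitution in (3.3) gives (3.4). Note that $2t\le f(0)/\kappa^2$, as required in Section 2.3.

Under (C3), the Cauchy–Schwarz inequality gives $\bar F(z)-\bar F(z+\delta_0)\le C\bar F(z+\delta_0)^{1/2}$. Hence $\psi(z+\delta_0)\le2\psi(z)+C$, and convexity gives $\psi'\le C(1+\psi)$. The function $\tilde\psi=\min\{\psi,2\log(1/\kappa)\}$ is therefore $CL$-Lipschitz. Since $\bar F^{1/2}+\kappa$ is within a factor $2$ of $e^{-\tilde\psi/2}$, (3.5) follows. □

We always have $\kappa^2\le\alpha^*(h)\le4\kappa$. The three error laws of [24] behave differently within this range.

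**Corollary 3.1.** *In regime (A), the following hold, and a powered LPRE estimator attains each rate up to logarithms.*

*(i) For the LPRE density and fixed $\rho=e^h$, $\alpha^*(h)=\kappa^{\max(1,\,2-2/\rho)+o(1)}$.*

*(ii) If $\xi\sim N(0,\sigma^2)$ and $h^2/(4\sigma^2\log(1/\kappa))\to r\in[0,\infty)$, then $\alpha^*(h)=\kappa^{E(r)+o(1)}$, where*

$$E(r)=\begin{cases}1+2r,&0\le r\le1/4,\\ 2-2(1-\sqrt r)^2,&1/4\le r\le1,\\ 2,&r\ge1.\end{cases} \tag{3.6}$$

*(iii) For uniform $\xi$ and fixed $h$, $\alpha^*(h)\asymp\kappa^2$.*

*Proof.* In (i), $\psi(x)=e^x+O(1+x)$ for $x\ge 0$. Put $e^{a+h}=w\log(1/\kappa)$. The ratio in (1.3) is $\kappa^{\min(1+w/2,\,2)-w/\rho+o(1)}$, uniformly for bounded $w$, and it exceeds $1$ for large $w$. The exponent is largest at $w=0$ or $w=2$.

In (ii), put $a+h=2\sigma v\sqrt{\log(1/\kappa)}$. The limiting exponent is $\min(1+v^2,2)-2(v-\sqrt r)^2$ for $v\ge\sqrt r$. It is largest at $v=\min(2\sqrt r,1)$ if $r\le1$, and at $v=\sqrt r$ otherwise.

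In (iii), if the support is $[-b,b]$, take $a=(b-h/2)_+$. This choice also works at tolerance $h-1/L$. □

**Remark 1.** The numerator of (1.3) is the sampling error of a tail frequency based on $\kappa^{-2}$ observations. Thus $\alpha^*(h)$ can be read as the smallest weight at which a shifted component $f(\cdot-h)$ is visible in the tail of a sample of that size. In particular, $E(r)/2$ is the sparse mixture detection boundary of [11, 16].

Least squares on the log scale does not share these gains, even for log-normal errors, where it is the likelihood.

**Proposition 3.1.** *Assume (A) and (C2). Let $\hat\beta^{LS}$ minimize $P_n(Y-X^\top\beta)^2+\lambda\|\beta\|_1$, where $\lambda$ is deterministic and $C\sqrt{L/n}\le\lambda\le n^{-1/2+o(1)}$. For some model in $\mathcal P_n$, $\mathcal M_h(\hat\beta^{LS})\ge\kappa^{1+o(1)}$ with probability tending to one.*

*Proof.* Let $d$ be the power of two in $[32h/\lambda,64h/\lambda)$. Put $B=\lfloor s/d\rfloor$ and $\alpha=B/d=\kappa^{1+o(1)}$. Let $\mathcal T$ consist of $B$ blocks of $d$ coordinates. Independently on each block, let $X$ be a uniform row of the $d\times d$ Sylvester–Hadamard matrix multiplied by a fair sign. Let the other coordinates be independent fair signs. Then $EXX^\top=I$. Set $\beta^o_j=49\lambda s$ on $\mathcal T$.

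A block sums to $\pm d$ with probability $1/d$, and otherwise to zero. Thus $W=d^{-1}\sum_{j\in\mathcal T}X_j$ is an integer, with $EW^4=\alpha+O(\alpha^2)$ and $EW^8=O(\alpha)$. With probability tending to one,

$$P_n|W|\le P_nW^4\le2\alpha,\qquad \|2P_nX\xi\|_\infty\le\lambda/2.$$

The proof of Lemma 3.3 applies to this loss. It gives $\|\Delta\|_1\le48\lambda s$ and $P_nu^2\le9\lambda^2s\le C\alpha h^2$.

In particular, $\hat\beta^{LS}_j>0$ on $\mathcal T$, so $2P_nX_j(\xi-u)=\lambda$ there. Summing over $\mathcal T$ gives $-P_nWu\ge\lambda B/4\ge8\alpha h$. Points with $|u|\le2h$ contribute at most $4\alpha h$. By Hölder's inequality,

$$4\alpha h\le(P_nu^2)^{1/2}(P_nW^4)^{1/4}P_n(|u|>2h)^{1/4}.$$

Hence $P_n(|u|>2h)\ge c\alpha$. Now (3.2) gives $\mathcal M_h\ge c\alpha-\kappa^2n^{o(1)}$. □

Without a limit on computation, the rate $\kappa^2$ is attainable for every error law in (C2). This follows from Lemma 3.2 and residual constraints of the multiresolution type in [19]. Let $N_A=\#\{i:X_i\in A\}$, and let $\check\beta$ minimize $\|\beta-\tilde\beta\|_1$ subject to the exponentially many constraints

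$$\Big|\sum_{i:X_i\in A}(Y_i-X_i^\top\beta)\Big|\le C_1\big(\sqrt{kLN_A}+kL\big),\qquad A\in\mathcal H_k,\ k\le n.$$

**Proposition 3.2.** *Assume (C1), (C2), $n\ge CsL^3$ and $h\ge h_0$, and let $C_1$ be a large constant. With probability at least $1-C/L$, $\mathcal M_h(\check\beta)\le CL^4\kappa^2$.*

*Proof.* By Bernstein's inequality and a union bound, $\beta^o$ is feasible with probability at least $1-1/p$. Then $\|\Delta\|_1\le2R$, and we may assume $h\le2R$.

Apply Lemma 3.2(a) to $\Delta$ with levels $h/4<h/2$. Here $k\le CR^2L$, and the claim is trivial if $k>n$. Both $\check\beta$ and $\beta^o$ satisfy the constraint for $A$, so $N_Ah/4\le2C_1(\sqrt{kLN_A}+kL)$. Thus

$$P_n(u>h/2)\le N_A/n\le CkL/n\le CL^4\kappa^2.$$

Apply (3.1) with $G=\mathbb R$, and repeat for $-\Delta$. □

## 4. Computational lower bounds

In both constructions, each active coefficient is too small to be detected by itself. On a rare subpopulation the active covariates share a small bias, and their effects add up to more than $h$. For $S\subset\{1,\dots,p\}$ and $b>0$, let $U_\ell$ be the law of independent signs with mean $\ell b$ on $S$ and mean zero elsewhere. Thus $U_0$ is uniform.

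### 4.1. Statistical query algorithms

An SQ algorithm with sample size $n$ adaptively submits functions $q(X,Y)\in[0,1]$. The oracle, called VSTAT$(n)$ in [12], may return any number within

$$\max\Big\{1/n,\ \sqrt{Eq(1-Eq)/n}\Big\}$$

of $Eq$. After its queries, the algorithm outputs a function $\hat y$. It may be randomized, and its computation is otherwise unrestricted.

We first connect (1.3) with the posterior probability of the rare subpopulation.

**Lemma 4.1.** *Assume (C2) and $f>0$. Let $D>0$, $0<\theta\le1$ and $0<\alpha\le\min\{1,\theta\alpha^*(D)\}$. Then*

$$\Phi(D):=\int\frac{\alpha^2f(y-D)^2}{f(y)+\alpha f(y-D)}\,dy\le\theta\kappa^2\Big(1+16\log\frac1{\theta\kappa^2}\Big).$$

*Proof.* Let $\nu$ be the measure with density $\alpha f(y-D)$. By (1.3),

$$\nu([x,\infty))\le2\theta\big(\kappa\sqrt{\bar F(x)}+\kappa^2\big)\quad\text{for all } x.$$

For $x\ge D$ this uses $a=x-D$. For $x<D$ it uses $a=0$ and $\bar F(0)=1/2$.

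By log-concavity, $\pi(y)=\alpha f(y-D)/(f(y)+\alpha f(y-D))$ is nondecreasing. So $I_v=\{\pi>v\}$ is a half-line, possibly trivial, and $\int_{I_v}f\le\nu(I_v)/v$. It follows that

$$\nu(I_v)\le2\theta\big(\kappa\sqrt{\nu(I_v)/v}+\kappa^2\big),$$

and hence $\nu(I_v)\le16\theta\kappa^2/v$. Now use $\Phi(D)=\int_0^1\nu(I_v)\,dv$, and the bound $\nu(I_v)\le1$ for $v\le\theta\kappa^2$. □

**Theorem 4.1.** *Assume (A), (C2) and (C3). For every $\eta>0$ there is $c>0$ such that the following holds for large $n$. For every SQ algorithm making at most $\exp(n^c)$ queries, there are a model in $\mathcal P_n$ and a valid oracle for which*

$$\mathcal M_h(\hat y)\ge n^{-\eta}\alpha^*(h)$$

*with probability at least $0.9$.*

*Proof.* **Step 1: the models.** Fix $\omega>0$ with $6\omega<\min(\eta,2\gamma-1)$. Put

$$\mu=n^{-1/2-\omega},\qquad\alpha=n^{-5\omega}\alpha^*(h),\qquad H=h+1/L,\qquad b=H/(s\mu).$$

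For $|S|=s$, let $\beta^o=\mu1_S$. Draw a label $\ell\in\{0,\pm1\}$ with probabilities $w_0=1-\alpha$ and $w_{\pm1}=\alpha/2$, and draw $X\sim U_\ell$. Call the resulting law $P_S$. It lies in $\mathcal P_n$, because

$$\|EXX^\top-I\|\le\alpha b^2s\le4H^2n^{-3\omega}\to0.$$

Since $s\mu^2\le\kappa$, Hoeffding's inequality shows that

$$|X^\top\beta^o-\ell H|<1/L \tag{4.1}$$

under $U_\ell$, except with negligible probability.

Let $g_\ell$ be the density of $Y$ given $\ell$, let $g=\sum w_\ell g_\ell$, and let $\pi(y)=P_S(\ell\ne0\mid Y=y)$. None of these depends on $S$. Let $V_0,V_1$ be independent, with the laws of $X^\top\beta^o$ under $U_0,U_1$. Symmetry and the joint convexity of $(x,y)\mapsto x^2/(x+y)$ give

$$E\pi(Y)^2\le2\int\frac{\alpha^2g_1^2}{g_0+\alpha g_1}\le2E\Phi(V_1-V_0)\le C\kappa^2n^{-5\omega}\log n. \tag{4.2}$$

The last step uses (4.1), (3.5), Lemma 4.1 and the trivial bound $\Phi\le1$.

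**Step 2: correlations.** Under the reference law $P_0$, let $X\sim U_0$ and $Y\sim g$ be independent. Put $\Lambda_S=dP_S/dP_0$, which is a function of $(X_S,Y)$.

Let $I=S\cap S'$ and $j=|I|$. The pair $(X_I,Y)$ has the same law under $P_S$ and $P_{S'}$. Denote its likelihood ratio by $\Lambda_I$. Integrating out the other coordinates gives

$$\chi(S,S'):=E_0(\Lambda_S-1)(\Lambda_{S'}-1)=E_0(\Lambda_I-1)^2 .$$

Since $\Lambda_I\le2^j$, we have $0\le\chi\le2^j$.

Now suppose $j\le J:=\lfloor n^{\omega/2}\rfloor$, and fix $x_I$. Let $\Pi_\ell=\prod_{k\in I}(1+\ell bx_k)$, and let $\tilde g_\ell$ be the density of $Y$ given $\ell$ and $X_I=x_I$. Then

$$(\Lambda_I-1)g=\sum_\ell w_\ell\Pi_\ell(\tilde g_\ell-g_\ell)+\sum_{\ell\ne0}w_\ell(\Pi_\ell-1)g_\ell .$$

Here $|\Pi_\ell-1|\le2jb\le1$, so the second sum is at most $2jb\pi g$ in absolute value. Resetting $X_I$ to $x_I$ moves $X^\top\beta^o$ by at most $2j\mu$. The Cauchy–Schwarz inequality and (C3) therefore give $\int(\tilde g_\ell-g_\ell)^2/g_\ell\le Cj^2\mu^2$. Using (4.2) and $b^2\kappa^2=H^2n^{-1+2\omega}$, we obtain

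$$\chi(S,S')\le Cj^2\big(\mu^2+b^2E\pi(Y)^2\big)\le Cn^{-1-\omega}. \tag{4.3}$$

**Step 3: the oracle.** We use the average correlation argument of [12]. For independent uniform $S,S'$, we have $P(|S\cap S'|\ge j)\le(s^2/p)^j=\kappa^{2j}$. Thus pairs with $j>J$ contribute at most $e^{-3J}$ to $E\chi$. By (4.3), every family $\mathcal S$ of supports with probability at least $e^{-J}$ satisfies

$$E_0\big(E[\Lambda_S\mid S\in\mathcal S]-1\big)^2\le Cn^{-1-\omega}+e^{-J}\le\frac1{4n}. \tag{4.4}$$

Fix a query $q$, and put $v=E_0q$ and $v_S=E_Sq$. Consider the two families on which $\pm(v_S-v)>\sqrt{v(1-v)/(4n)}$. By (4.4) and the Cauchy–Schwarz inequality, each has probability below $e^{-J}$. For every other $S$,

$$|v_S-v|^2\le\frac{v_S(1-v_S)+|v_S-v|}{4n},$$

so $v$ is a valid answer. Let the oracle answer $E_0q$ whenever this is valid.

Fix the random bits of the algorithm, and suppose it makes at most $e^{J/2}$ queries. For all but a fraction $2e^{-J/2}$ of the supports, it receives the answers $E_0q$ throughout, and so outputs one and the same function $\hat y$.

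**Step 4: the miss rate.** Put $\mathcal B=\{\hat y>0\}$. By (4.1),

$$\mathcal M_h(\hat y)\ge\tfrac\alpha2\big(U_{-1}(\mathcal B)+U_1(\mathcal B^c)-o(1)\big).$$

The densities $dU_1/dU_0$ for $S$ and $S'$ have inner product $(1+b^2)^{|S\cap S'|}$. This is at least $1$ and has mean $1+o(1)$. As in Step 3, it follows that $U_1(\mathcal B)-U_0(\mathcal B)\to0$ in probability over $S$, uniformly in $\mathcal B$. The same holds for $U_{-1}$.

Hence $\mathcal M_h\ge\alpha/3$ for all but a vanishing fraction of the supports. Average over the random bits and choose $S$. □

### 4.2. Polynomial-time algorithms

A *polynomial-time predictor* is a randomized algorithm that computes $\hat y(x)$ from the data and $x$ in time polynomial in $n$ and $p$. Its random bits are drawn once and used for all $x$. It reads polynomially many digits of each response. The function $\hat y$ need not be linear.

We use the standard conjecture in the following form; see [1, 4].

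**Planted clique conjecture.** *Let $N\to\infty$ along any sequence, with $\limsup\log K/\log N<1/2$. Consider testing $G(N,1/2)$ against the same graph with a clique planted on $K$ random vertices. For every randomized polynomial-time test, the sum of the two error probabilities has lower limit at least $1/2$.*

**Theorem 4.2.** *Assume (A), $\xi\sim N(0,\sigma^2)$, $h=o(\sqrt{\log n})$, and the planted clique conjecture. Let $\eta>0$. No polynomial-time predictor satisfies $\mathcal M_h(\hat y)\le\kappa n^{-\eta}$ with probability at least $2/3$ for all large $n$ and all models in $\mathcal P_n$.*

The proof uses subsampling of rows as in [1], and rejection sampling in the spirit of [4]. The additional difficulty is to produce responses that follow a linear model with independent Gaussian noise, without knowing its support. We draw the responses first and then generate the covariates conditionally on them.

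*Proof.* Suppose that such a predictor exists. By rescaling $Y$ we may take $\sigma=1$, and by enlarging $h$ we may take $h\ge1$. Fix $\omega>0$ with $6\omega<\min(\eta,2\gamma-1,1-\gamma)$. For an integer $d\in[s/4,s/2]$, put

$$\mu=n^{-1/2-\omega},\qquad\alpha=\kappa n^{-3\omega},\qquad H=3h,\qquad b=\frac H{d\mu}=n^{1/2-\gamma+\omega+o(1)}.$$

Let $J=\lceil2/(1-\gamma)\rceil$ and $y_0=4\sqrt{\log n}$, and let $\varphi$ be the standard normal density.

**Step 1: the model.** For $|S|=d$ and $\beta^o=\mu1_S$, define a law $P$ of $(\ell,Y,X)$ by

$$P(\ell,dy,dx)\propto\frac{\alpha^\ell}{\ell!}\,\varphi(y)\,e^{yx^\top\beta^o}\,dy\,U_\ell(dx),\qquad \ell=0,\dots,J. \tag{4.5}$$

Given $(\ell,X)$, the response is exactly $N(X^\top\beta^o,1)$. Put $\tau=\tanh(\mu y)$. The unnormalized density of $(\ell,Y)$ is

$$\frac{\alpha^\ell}{\ell!}\varphi(y)\cosh^d(\mu y)(1+\ell b\tau)^d\le\alpha^\ell\varphi(y)e^{d\mu^2y^2/2+\ell H|y|}. \tag{4.6}$$

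We have $d\mu^2\to0$ and $H^2=o(\log n)$. Hence the normalizing constant is $1+o(1)$, and

$$P(\ell\ge1)\le\alpha n^{o(1)},\qquad EY^2=O(1),\qquad P(|Y|>y_0)=O(n^{-3}).$$

Given $(\ell,Y)$, the coordinates of $X$ are independent. Their mean is $(\tau+\ell b)/(1+\ell b\tau)$ on $S$ and zero elsewhere. Therefore

$$\|EXX^\top-I\|\le Cd\big(\mu^2+b^2\alpha n^{o(1)}\big)\le n^{-\omega+o(1)},$$

so the model lies in $\mathcal P_n$ and is asymptotically isotropic. Integrating (4.5) over $y$ also shows that, as measures,

$$P_X\ge\tfrac12(U_0+\alpha U_1). \tag{4.7}$$

**Step 2: a simpler law.** Define $P'$ as follows. Draw $Y$ from its marginal under $P$, conditioned on $|Y|\le y_0$. Draw $\ell$ from the Poisson law with mean $\Gamma=\alpha e^{db\tau}$, and cap it at $J$. Then draw independent signs $X_j$ with mean $(\tau+\ell b)1\{j\in S\}$.

We claim that samples of size $2n$ from $P$ and $P'$ are at total variation distance $o(1)$. The conditioning on $|Y|\le y_0$ costs $O(n^{-2})$. For $|y|\le y_0$, we have $|db\tau|\le Hy_0=o(\log n)$, so $\Gamma=\alpha n^{o(1)}$. Also

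$$(1+\ell b\tau)^d=e^{\ell db\tau}\big(1+O(n^{o(1)}/s)\big),$$

with no error when $\ell=0$. By (4.6), the two conditional laws of $\ell$ differ by at most $\alpha n^{o(1)}/s+O(\Gamma^{J+1})$. This is $o(1/n)$, because $\alpha/s=n^{-1-3\omega}$.

The conditional means of $X_j$ agree when $\ell=0$, and otherwise differ by at most $n^{o(1)}b^2\mu$. All these means are $o(1)$. The expected Kullback–Leibler divergence between the conditional laws of $X$ is thus at most

$$\alpha n^{o(1)}db^4\mu^2\le\alpha n^{o(1)}/s=o(1/n).$$

Pinsker's inequality proves the claim.

**Step 3: simulation from a graph.** Let $m=\lceil n^{2\gamma+\omega/2}\rceil\le p$, and take a planted clique instance with $N=3m$ and $K=s$. Then $\lim\log K/\log N<1/2$.

Split the vertices into parts $V_1,V_2,V_3$ of size $m$. Identify $V_1$ with the first $m$ covariates, and fill the others with fair signs. For $r\in V_2\cup V_3$ and $j\in V_1$, let $A_{rj}=1$ if the edge is present and $A_{rj}=-1$ otherwise.

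The construction takes a guess $(d,d_2,d_3)\in[s/4,s/2]^3$ for the numbers of clique vertices in the three parts. If a clique is planted, some guess is correct with probability tending to one. Write $[x]$ for the truncation of $x$ to $[-1,1]$, and put $\delta=n^{-\omega/2}$ and $\bar B=\lfloor n^{2\gamma-1-9\omega/4}\rfloor$.

1. Draw $Y_1,\dots,Y_{2n}$ as in Step 2, and compute $\tau_i$ and $\Gamma_i$. Their law depends on $S$ only through $d$.
2. Draw independent Poisson variables $B_i$ with means $\Gamma_im/d_3$, capped at $\bar B$. Cut consecutive disjoint blocks of sizes $B_i$ from $V_3$. Draw a sign $X'_{ij}$ with mean $\big[2b\sum_{r\in\text{block }i}A_{rj}\big]$.
3. For each $j\in V_1$, draw a sign $\zeta_j$ with mean $\big[\delta d_2^{-1}\sum_{r\in V_2}A_{rj}\big]$. Let $W(z)=\prod_{i\le2n}(1+2\tau_iz_i)$. Draw the column $(X''_{ij})_{i\le2n}$ from the law on $\{\pm1\}^{2n}$ proportional to $1+\zeta_j[(W(z)-1)/\delta]$.
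4. Let $X_{ij}$ equal $X'_{ij}$ or $X''_{ij}$ according to independent fair coins.

The blocks fit because $2n\bar B=o(m)$. The Poisson means are $n^{2\gamma-1-5\omega/2+o(1)}=o(\bar B)$, so the cap is active with negligible probability.

Suppose that a clique is planted and the guess is correct. Let $S$ be its intersection with $V_1$, and let $\ell_i$ be the number of its vertices in block $i$. Condition on the clique, the $Y_i$ and the $B_i$, and suppose that all $\ell_i\le J$.

We have $b^2\bar B=n^{-\omega/4+o(1)}$ and $\delta^2m/d_2^2=O(n^{-\omega/2})$. By Hoeffding's inequality, the truncations defining $X'_{ij}$ and $\zeta_j$ are active with negligible probability. These signs use disjoint sets of edges, so they are independent. Up to negligible errors, their means are $2b\ell_i1\{j\in S\}$ and $\delta1\{j\in S\}$.

Next, $\sum\tau_i^2\le n^{-2\omega+o(1)}$ and $|\log W-2\sum\tau_iz_i|\le4\sum\tau_i^2$. For uniform $z$, the event $|W-1|>\delta$ therefore has negligible probability, and $EW^2\le2$. Removing the truncation from $[(W-1)/\delta]$ thus has a negligible effect in $L_1$, and the untruncated function has mean zero.

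Averaging over $\zeta_j$ shows that the column of $X''$ has density $W$ if $j\in S$, and density $1$ otherwise, up to a negligible error. So, up to a negligible error in total variation, the $X_{ij}$ are independent with means $(\tau_i+\ell_ib)1\{j\in S\}$.

It remains to find the law of the $\ell_i$. By [10], $k$ draws with and without replacement from an urn of $m$ balls of two colors are at total variation distance at most $4k/m$. At a cost $o(1)$, the first $2n\bar B$ vertices of $V_3$ may therefore be taken to lie in the clique independently with probability $d_3/m$. By Poisson thinning, the $\ell_i$ are then independent Poisson variables with means $\Gamma_i$. They are all at most $J$ with probability $1-o(1)$.

Combining this with Step 2, given $S$, the output is within $o(1)$ of a sample of size $2n$ from $P$.

If there is no clique, the same calculation applies to every guess with $S=\emptyset$. The $X_i$ are then uniform and independent of each other and of the $Y_i$, up to a negligible error.

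The construction runs in polynomial time. Item 3 uses rejection sampling with acceptance probability $1/2+o(1)$, stopped after $n$ trials. The density in item 1 is explicit, so polynomially many digits can be sampled with negligible error.

**Step 4: the test.** For each guess, train the predictor on the first $n$ observations and put $\mathcal B=\{\hat y>3h/2\}$. Let $N_1$ count the points $X_{n+1},\dots,X_{2n}$ in $\mathcal B$. Let $N_0$ be the corresponding count for $n$ fresh uniform vectors. Declare that there is a clique if some guess gives

$$N_1\ge n\alpha/4\quad\text{and}\quad N_0\le n\alpha/16 .$$

Suppose there is no clique. Up to a negligible error, both counts are conditionally binomial with the same parameter $U_0(\mathcal B)$. If this parameter is at most $\alpha/8$, the first event has probability at most $e^{-cn\alpha}$. Otherwise the second event does. There are at most $s^3$ guesses and $n\alpha=sn^{-3\omega}$, so the probability of a false alarm tends to zero.

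Suppose there is a clique, and consider the correct guess. With probability at least $2/3-o(1)$, we have $\mathcal M_h\le\kappa n^{-\eta}=o(\alpha)$. By (4.7), the set of misses then has $U_0$-probability $o(\alpha)$ and $U_1$-probability $o(1)$.

Under $U_\ell$, we have $|X^\top\beta^o-3h\ell|<h/2$ except with negligible probability. Hence $U_0(\mathcal B)=o(\alpha)$ and $U_1(\mathcal B)\to1$, and (4.7) gives $P_X(\mathcal B)\ge\alpha/3$. By Chernoff's bounds, the test then declares a clique with probability tending to one.

The two error probabilities sum to at most $1/3+o(1)$, which contradicts the conjecture. □

**Remark 2.** Take log-normal errors, a fixed tolerance and regime (A), and ignore factors $n^{o(1)}$. By Proposition 3.2, $n=s/\sqrt\alpha$ observations suffice for a miss rate $\alpha$. Under the conjecture, a polynomial-time predictor needs $n=s/\alpha$, and the lasso penalized LPRE estimator needs no more.

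## 5. Conclusions

In this paper, we showed that the fitting criterion can change the exponent of the frequency of large relative errors, even for smooth error laws and well-conditioned designs. For regular symmetric log-concave log errors in regime (A), the powered LPRE estimator attains the rate (1.3) up to logarithms, and efficient SQ algorithms cannot improve on it polynomially. Under the LPRE density, the gain over $s/n$ begins exactly at the tolerance factor $2$. For log-normal errors and a fixed tolerance, the planted clique conjecture implies a quadratic gap between polynomial-time and unrestricted prediction.

Three questions remain. Our lower bound against all polynomial-time predictors covers only log-normal errors with $h=o(\sqrt{\log n})$; for the other cases it is proved only in the SQ model. The power $t$ is chosen from the error law and $s/n$, and a data-driven choice would be useful. We have also not determined the polynomial-time rate for tolerances that shrink polynomially with $n$.

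## References

1. Q. Berthet, P. Rigollet, Complexity theoretic lower bounds for sparse principal component detection, *Proc. COLT*, 2013.
2. P. J. Bickel, Y. Ritov, A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.*, **37** (2009), 1705–1732.
3. M. Brennan, G. Bresler, Reducibility and statistical-computational gaps from secret leakage, *Proc. COLT*, 2020.
4. M. Brennan, G. Bresler, W. Huleihel, Reducibility and computational lower bounds for problems with planted sparse structure, *Proc. COLT*, 2018.
5. R.-D. Buhai, J. Ding, S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, arXiv:2402.14103, 2024.
6. K. Chen, S. Guo, Y. Lin, Z. Ying, Least absolute relative error estimation, *J. Am. Stat. Assoc.*, **105** (2010), 1104–1112.
7. K. Chen, Y. Lin, Z. Wang, Z. Ying, Least product relative error estimation, *J. Multivariate Anal.*, **144** (2016), 91–98.
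8. Y. Chen, H. Ming, H. Yang, Efficient variable selection for high-dimensional multiplicative models: a novel LPRE-based approach, *Stat. Papers*, **65** (2024), 3713–3737.
9. S. Compton, T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402, 2026.
10. P. Diaconis, D. Freedman, Finite exchangeable sequences, *Ann. Probab.*, **8** (1980), 745–764.
11. D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, *Ann. Statist.*, **32** (2004), 962–994.
12. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao, Statistical algorithms and a lower bound for detecting planted cliques, *J. ACM*, **64** (2017), Article 8.
13. O. Y. Feng, Y.-C. Kao, M. Xu, R. J. Samworth, Optimal convex M-estimation via score matching, arXiv:2403.16688, 2024.
14. M. Hao, Y. Lin, X. Zhao, A relative error-based approach for variable selection, *Comput. Stat. Data An.*, **103** (2016), 250–262.
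15. J. Huang, T. Sun, Z. Ying, Y. Yu, C. H. Zhang, Oracle inequalities for the lasso in the Cox model, *Ann. Statist.*, **41** (2013), 1142–1165.
16. Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, *Math. Methods Statist.*, **6** (1997), 47–69.
17. M. J. Kearns, R. E. Schapire, Efficient distribution-free learning of probabilistic concepts, *J. Comput. Syst. Sci.*, **48** (1994), 464–497.
18. J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, *Proc. COLT*, 2024.
19. A. Nemirovski, Topics in non-parametric statistics, in *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. 1738, Springer, 2000.
20. G. Raskutti, M. J. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, *IEEE Trans. Inf. Theory*, **57** (2011), 6976–6994.
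21. M. Rudelson, S. Zhou, Reconstruction from anisotropic random measurements, *IEEE Trans. Inf. Theory*, **59** (2013), 3434–3447.
22. R. E. Schapire, Y. Freund, P. Bartlett, W. S. Lee, Boosting the margin: a new explanation for the effectiveness of voting methods, *Ann. Statist.*, **26** (1998), 1651–1686.
23. N. Tripuraneni, L. Mackey, Single point transductive prediction, arXiv:1908.02341, 2019.
24. M. Wan, W. Chen, Nonasymptotic oracle inequalities and alternating direction method of multipliers algorithm for adaptive lasso penalized multiplicative regression, *AIMS Math.*, **11** (2026), 6866–6909.
25. Y. Zhang, M. J. Wainwright, M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, *Proc. COLT*, 2014.
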